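\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}

\newcommand{\D}{\mathbb{D}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\Hull}{\mathrm{Hull}}
\newcommand{\capa}{\mathrm{cap}}

\begin{document}

\title{Measurable Selection under Measurability Constraints on Independent Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when measurable selection survives measurability constraints. Each of countably many decisions observes a prescribed subset, called its view, of countably many independent random elements of Borel spaces. The decisions must jointly satisfy a Borel constraint. A family of views is adequate if, whenever arbitrary rules can meet such a constraint almost surely, Borel rules can meet it with probability arbitrarily close to one. In ZFC, every family that is well ordered by inclusion is adequate, and the finite intersections of an adequate family satisfy the descending chain condition. Under the continuum hypothesis, the first condition characterizes adequacy. The main result is that, relative to a proper class of strong cardinals, it is consistent that the second condition characterizes adequacy, even with probability exactly one. Some large cardinal hypothesis is unavoidable: adequacy of one explicit family implies that every real has a sharp and that there is an inner model with a measurable cardinal. Both results rest on theorems about free sets for functions of infinitely many arguments. Applications are given to decentralized scheduling and to hat problems.
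\end{abstract}

\section{Introduction}

Let $J$ and $K$ be nonempty countable sets. Let $S=(S_j)_{j\in J}$ be independent random elements of Borel spaces, called \emph{sources}. For each $k\in K$, a decision is chosen from a Borel space $A_k$ after observing only the sources indexed by a fixed set $J_k\subseteq J$, called its \emph{view}. A \emph{policy} is a function of the form
$$ f(s)=\big(f_k((s_j)_{j\in J_k})\big)_{k\in K} $$
where the $f_k$ are arbitrary functions with values in $A_k$. It is a \emph{Borel policy} if every $f_k$ is Borel measurable. The decisions should jointly satisfy
\begin{equation}\label{eq:constraint}
f(S)\in C(S)
\end{equation}
where $C(s)\subseteq \times_{k\in K}A_k$ and the graph $\{(s,x):x\in C(s)\}$ is a Borel set. These data form a \emph{system}, and the family $\cJ=\{J_k:k\in K\}$ of subsets of $J$ is its \emph{pattern}. A policy is \emph{feasible} if \eqref{eq:constraint} holds outside a set of probability zero.

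Suppose a feasible policy exists. If every decision sees every source, the Jankov--von Neumann selection theorem \cite{kechris} supplies a feasible Borel policy. For which other patterns is this true?

The question joins the two themes of Neely \cite{neely}. That paper represents the families $(X_k)_{k\in K}$ in which each $X_k$ is measurable with respect to a prescribed union of sigma algebras. It also constructs a scheduling system in which a nonmeasurable policy beats every measurable one. The graph of $C$ in that example is not Borel. Here all the data are Borel, so any advantage must come from the pattern.

\begin{defn}
A pattern is \emph{adequate} if, for every system with that pattern that has a feasible policy, and every $\epsilon>0$, some Borel policy $g$ satisfies $P[g(S)\in C(S)]\geq 1-\epsilon$. It is \emph{strongly adequate} if one can always take $\epsilon=0$. It has a \emph{total gap} if, in some system with that pattern, one policy satisfies \eqref{eq:constraint} surely while every Borel policy satisfies it with probability zero.
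\end{defn}

\begin{defn}
A pattern is \emph{Noetherian} if it contains no infinite sequence of views with
$$ B_1\supsetneq B_1\cap B_2\supsetneq B_1\cap B_2\cap B_3\supsetneq\cdots $$
\end{defn}

\begin{thm}\label{thm:main}
The following hold for patterns on countably many independent sources.

a) Every pattern that is well ordered by inclusion is adequate.

b) Every pattern that is not Noetherian has a total gap.

c) Under the continuum hypothesis, every pattern that is not well ordered by inclusion has a total gap.

d) Suppose there is a proper class of strong cardinals. Then for every sufficiently large cardinal $\kappa$, in the extension obtained by adding $\kappa$ random reals, every Noetherian pattern is strongly adequate.
\end{thm}

Thus ZFC proves
$$ \mbox{well ordered}\implies\mbox{adequate}\implies\mbox{Noetherian} $$
The first implication is an equivalence under the continuum hypothesis, and the second is an equivalence in the model of part (d). Part (d) is the main result. It says that, if its hypothesis is consistent, a descending chain is the only obstruction to measurable selection that ZFC can establish. The hypothesis is weaker in consistency strength than one Woodin cardinal.

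The second result shows that large cardinals belong to the problem. Let $J=\N\times\N$, and call $\{i\}\times\N$ a \emph{row}. Let $\cR$ be the pattern whose views are the unions of finitely many rows and finitely many points. These views are closed under intersection. Passing to a strictly smaller view either lowers the number of full rows, or keeps those rows and lowers the number of remaining points. Hence $\cR$ is Noetherian.

\begin{thm}\label{thm:lower}
If $\cR$ has no total gap, and in particular if $\cR$ is adequate, then every real has a sharp and there is an inner model with a measurable cardinal.
\end{thm}

By Martin's theorem \cite{jech}, adequacy of $\cR$ therefore implies that all analytic games are determined. The exact consistency strength of the conclusion of Theorem \ref{thm:main}d is not determined here. The two theorems place it between a measurable cardinal and a proper class of strong cardinals.

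\subsection{Applications to stochastic control}

In a scheduling problem the sources are channel states, and an index $k$ names a user and a time slot. Views can express causality, delay, limited sensing and limited memory, provided that decisions do not change what is observed. Power constraints and requirements on long run average rates are Borel constraints of the form \eqref{eq:constraint}. Strong adequacy then implies that a capacity region computed over measurable policies is valid for all policies (Corollary \ref{cor:capacity}). Some natural cases are as follows.

\begin{itemize}
\item One controller with perfect recall has a well ordered pattern, which is adequate in ZFC.

\item Adequacy for all teams of $N$ controllers with perfect recall implies $2^{\aleph_0}\geq\aleph_N$. It is consistent with $2^{\aleph_0}=\aleph_N$, relative to ZFC alone.

\item Adequacy of all patterns with finite views is equiconsistent with an $\omega$-Erd\H{o}s cardinal.

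\item If there are infinitely many channels, and a decision may use the complete records of finitely many channels together with finitely many other samples, the pattern is $\cR$.
\end{itemize}

The second and third items are proved in Corollaries \ref{cor:small} and \ref{cor:converse}.

\subsection{Related work}

The comparison of measurable and nonmeasurable strategies goes back to Dubins and Savage \cite{dubins}. Maitra, Purves, and Sudderth \cite{mps} prove that a single gambler with a bounded Borel payoff gains nothing from nonmeasurable strategies. Theorem \ref{thm:main}a is a counterpart for independent sources and any countable ordinal horizon. Its proof follows Vovk's use of capacitability \cite{vovk}, with a transfinite version of arguments from game-theoretic probability \cite{svt}\cite{tjoens}.

Parts (b) and (c) of Theorem \ref{thm:main} use known guessing strategies. Part (b) uses the strategy of Hardin and Taylor \cite{ht-future}. Part (c) uses Sierpi\'nski's decomposition of the plane, whose probabilistic meaning is emphasized by Freiling \cite{freiling}. The contrast between measurable and nonmeasurable strategies in infinite hat games is studied in \cite{baumeler}\cite{eldredge}. Consistent regularity properties of arbitrary functions, such as strong Fubini theorems and extensions of Lebesgue measure, are obtained by Friedman \cite{friedman}, Shipman \cite{shipman}, and Carlson \cite{carlson}. The use of random reals in Proposition \ref{prop:transfer} is in that tradition.

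The combinatorial core of this paper concerns free sets. Kuratowski's theorem \cite{kuratowski} is the basic finite case. Avil\'es and Pi\~na \cite{aviles} consider freeness relative to a finite family of sets. Gillibert and Wehrung \cite{gw} introduce a version indexed by a partial order. They treat finite orders, lower finite orders and well founded trees, and show that freeness fails for the full power set of $\N$. Infinite free sets for functions of finitely many arguments are related to large cardinals by Devlin and Paris \cite{devlin} and Koepke \cite{koepke}. Lietz and Winkel \cite{lietz} apply this theory to hat games in which each player inspects finitely many hats. Theorem \ref{thm:free} below covers every countable family of views, finite or infinite, under the hypothesis of Theorem \ref{thm:main}d. Theorem \ref{thm:rows} shows that infinite views change the problem: free sets for finite views can exist in the constructible universe, while those for $\cR$ cannot. Its proof combines the stabilization of Skolem hulls, as in \cite{devlin}\cite{koepke}, with a minimal cover argument modeled on the proof of Jensen's covering lemma.

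Hardin and Taylor \cite{ht-minimal} show that a transitive visibility relation allows one correct hat guess to be guaranteed exactly when it contains an infinite chain. Corollary \ref{cor:hats} gives a version for all countable visibility relations and arbitrarily large color sets. It assumes large cardinals, and shows that such an assumption is necessary.

\section{Preliminaries}

\subsection{Terminology}

We work in ZFC. Let $\N=\{1,2,3,\ldots\}$ and $\mathfrak{c}=2^{\aleph_0}$. The continuum hypothesis (CH) states that $\mathfrak{c}=\aleph_1$. Let $\D=\{0,1\}^{\N}$, with the fair coin measure $\mu$. A \emph{Borel space} is a measurable space isomorphic to a nonempty Borel subset of $\D$. The restriction of a family $x$ to an index set $B$ is written $x_B$. An ordinal is identified with the set of smaller ordinals.

A cardinal $\kappa$ is \emph{strong} if for every ordinal $\eta$ there is an elementary embedding $e:V\rightarrow M$ into a transitive class, with critical point $\kappa$, such that $e(\kappa)>\eta$ and $V_\eta\subseteq M$. The \emph{$\omega$-Erd\H{o}s cardinal} is the least $\kappa$ with $\kappa\rightarrow(\omega)^{<\omega}$. Every structure on this cardinal in a countable language has an infinite set of order indiscernibles \cite{jech}. The collection of sets whose transitive closure has size less than $\theta$ is written $H_\theta$.

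A system is \emph{standard} if all sources and decisions take values in $\D$ and every source has distribution $\mu$. A policy is \emph{sure} if $f(s)\in C(s)$ for every $s$.

\subsection{Standard results}

Adding random reals $r=(r_i)_{i\in\Lambda}$ to a ground model $V$ means forcing with the measure algebra of $\mu^\Lambda$. Below, ``forced'' means forced by the trivial condition. Borel sets and functions of $V$ are interpreted in $V[r]$ through their codes, which does not change the measure of a Borel set.

\begin{lem}\label{lem:random}
Let $\Lambda$ be uncountable, and let $I$ range over its countably infinite subsets in $V$. [See \cite{kunen}\cite{jech}, and \cite{hw} for strong cardinals.]

a) The forcing has the countable chain condition. It is homogeneous, so a statement with parameters in $V$ that holds in $V[r]$ is forced.

b) Every name for an element of $\D$ is forced to equal $u(r_I)$ for some $I$ and some Borel function $u:\D^I\rightarrow\D$ in $V$.

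c) For a Borel set $E\subseteq\D^I$ in $V$, the statement $r_I\in E$ is forced if and only if $\mu^I(E)=1$.

d) The model $V[r]$ is obtained from $V[r_I]$ by adding random reals indexed by $\Lambda\setminus I$. Passing from $V$ to $V[r_I]$ preserves CH, strong cardinals, and the $\omega$-Erd\H{o}s cardinal.
\end{lem}

\begin{lem}\label{lem:core}
Suppose either that a real $x$ has no sharp and $\bK=L[x]$, or that there is no inner model with a measurable cardinal and $\bK$ is the Dodd--Jensen core model. Let $\theta>\omega_2$ be regular. Let $\bK_\theta$ be level $\theta$ of $\bK$ with its canonical predicate. This structure has universe $\bK\cap H_\theta$ and a definable well ordering. Then:

a) Every countable set of ordinals is contained in a set of ordinals in $\bK$ of order type less than $\omega_2$.

b) If $Y_1\supseteq Y_2\supseteq\cdots$ are elementary substructures of $\bK_\theta$, then for all large $i$, every elementary substructure $Y$ with $Y_{i+1}\subseteq Y\subseteq Y_i$ is isomorphic to $Y_i$.
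\end{lem}

Here and below, $\omega_1$ and $\omega_2$ are computed in $V$.

\begin{proof}
Part (a) is the covering theorem of Jensen \cite{jech} in the first case, and of Dodd and Jensen \cite{dj} in the second.

For (b) in the first case, condensation shows that each elementary substructure collapses to some $L_\beta[x]$. The ordinal $\beta$ is monotone under inclusion, so it is eventually constant along the sequence, and it determines the isomorphism type.

In the second case we use the standard theory of mice \cite{zeman}. Each elementary substructure collapses to a mouse that has no total measure, since $\bK$ has no measurable cardinal. The canonical ordering of mice is a prewellordering. By the Dodd--Jensen lemma, rank in this ordering is monotone under elementary embeddings, so it is eventually constant along the sequence. Two mice of equal rank have a common iterate that is reached without truncation. A mouse with no total measure has no such iterate other than itself. Thus the rank again determines the isomorphism type.
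\end{proof}

\begin{lem}\label{lem:standard}
To prove that a pattern is adequate or strongly adequate, it suffices to consider standard systems that have a sure policy.
\end{lem}

\begin{proof}
Let $f$ be feasible. Enlarge $C(s)$ on a Borel null set of values $s$ so that $f$ becomes sure. Regard $A_k$ as a Borel subset of $\D$. A Borel rule with values in $\D$ can be corrected to take values in $A_k$ without lowering the probability of \eqref{eq:constraint}.

Let $U_j$ be independent with distribution $\mu$, and choose Borel maps $q_j$ so that $q_j(U_j)$ is distributed as $S_j$. Write $q$ for the coordinatewise map. The standard system with constraint sets $C(q(u))$ has the sure policy $f\circ q$. Let $g$ be any Borel policy for it. By the transfer theorem \cite{kallenberg}, there are Borel maps $\psi_j$ such that $(S_j,\psi_j(S_j,R_j))$ is distributed as $(q_j(U_j),U_j)$. Here the $R_j$ are uniform on $[0,1]$, independent of each other and of $S$. Then
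$$ P[g(\psi(S,R))\in C(S)]=P[g(U)\in C(q(U))] $$
By Fubini's theorem, some fixed value of $R$ gives at least this probability. Fixing it gives a Borel policy for the original system with the same views.
\end{proof}

\section{Free assignments}\label{section:free}

This section involves no probability. Let $J$ be a countable set. A \emph{task} is a pair $(B,j)$ with $B\subseteq J$ and $j\in J\setminus B$. Given a cardinal $\kappa$ of \emph{colors}, a \emph{predictor} for this task is an arbitrary function $\phi:\kappa^B\rightarrow\kappa$. An assignment $c\in\kappa^J$ \emph{defeats} the predictor if $\phi(c_B)\neq c_j$.

\begin{defn}
Let $\cT$ be a countable set of tasks. The statement $\Fr(\cT,\kappa,\lambda)$ means that, for every family of at most $\lambda$ predictors for tasks in $\cT$, some $c\in\kappa^J$ defeats them all. A \emph{ladder} is a finite or infinite sequence of tasks $(B_n,j_n)$ in $\cT$ such that $j_m\in B_n$ whenever $m>n$.
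\end{defn}

If $\Fr(\cT,\rho,\lambda)$ holds and $\kappa\geq\rho$, then $\Fr(\cT,\kappa,\lambda)$ holds. Indeed, restrict each predictor to inputs with colors below $\rho$, and replace each output that is not below $\rho$ by $0$. Any $c\in\rho^J$ that defeats this \emph{truncation} also defeats the original predictor.

The tasks of a pattern $\cJ$ are all pairs $(B,j)$ with $B\in\cJ$ and $j\notin B$, and $\Fr(\cJ,\kappa,\lambda)$ refers to these tasks. A pattern is Noetherian exactly when it has no infinite ladder. Indeed, along a ladder the points $j_n$ show that the intersections $B_1\cap\cdots\cap B_n$ strictly decrease. Conversely, if these intersections strictly decrease, choosing $j_n\in(B_1\cap\cdots\cap B_{n-1})\setminus B_n$ for $n\geq2$ gives a ladder.

\subsection{Existence}

\begin{thm}\label{thm:free}
Let $\cT$ be a countable set of tasks on a countable set $J$.

a) If $\cT$ has an infinite ladder, then $\Fr(\cT,\kappa,\aleph_0)$ fails for every $\kappa\geq 1$. One predictor for each task of the ladder suffices to show this.

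b) Suppose there is a proper class of strong cardinals. If $\cT$ has no infinite ladder, then for every $\lambda$ there is a $\kappa$ such that $\Fr(\cT,\kappa,\lambda)$ holds.
\end{thm}

\begin{proof} (Part (a), following \cite{ht-future})
Well order $\kappa^J$. Given $c$, let $c^{(n)}$ be the least assignment that agrees with $c$ on $\{j_m:m>n\}$. It depends only on $c_{B_n}$, so $\phi_n(c_{B_n})=c^{(n)}_{j_n}$ defines a predictor. The sequence $c^{(n)}$ is nonincreasing in the well ordering. For all large $n$ we therefore have $c^{(n)}=c^{(n-1)}$, and so $\phi_n(c_{B_n})=c_{j_n}$.
\end{proof}

\begin{proof} (Part (b))
We may assume $J\subseteq\N$. The finite ladders form a well founded tree, and we use induction on its rank. The claim is trivial when $\cT$ is empty. Otherwise list its tasks as $(B_n,j_n)_{n\in\N}$, allowing repetition. Given $\lambda$, fix a strong cardinal $\kappa>\lambda$.

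\emph{Step 1: Layers of smaller rank.} Partition $J$ into the possibly empty layers
$$ D_0=J\setminus\cup_{n\geq1}B_n,\qquad D_n=B_n\setminus\cup_{l<n}B_l\quad\forall n\geq1 $$
Each $B_n$ is contained in $D_1\cup\cdots\cup D_n$, so it meets only finitely many layers. Define a set of tasks on $D_n$ by
$$ \cT_n=\{(B\cap D_n,j):(B,j)\in\cT,\ j\in D_n\} $$
Fix $n\geq1$. For each task of $\cT_n$, choose a task of $\cT$ that induces it. This lifts the ladders of $\cT_n$ to ladders of $\cT$. Since $D_n\subseteq B_n$, each lifted ladder can be preceded by $(B_n,j_n)$. Hence $\cT_n$ has smaller rank than $\cT$. By induction there is an infinite cardinal $\rho_n$ such that
\begin{equation}\label{eq:layer}
\Fr(\cT_n,\rho_n,2^\kappa)
\end{equation}
This also holds for $n=0$ with $\rho_0=(2^\kappa)^+$, because every predictor for $\cT_0$ is a constant.

\emph{Step 2: An ultrafilter on each layer.} Fix $n\geq0$. We construct a $\kappa$-complete ultrafilter $\mathcal{U}_n$ on the set $\kappa^{D_n}$ with this property:
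\begin{equation}\label{eq:ultra}
\mbox{every predictor for $\cT_n$ with $\kappa$ colors is defeated by $\mathcal{U}_n$-almost all assignments}
\end{equation}
Take $e:V\rightarrow M$ with critical point $\kappa$, with $e(\kappa)>\rho_n$, and with $V_{\rho_n+\omega}\subseteq M$. The embedding fixes every subset of $\N$, and $M$ contains every function from a subset of $\N$ into $\rho_n$. So if $\phi$ is a predictor for $(B,j)\in\cT_n$ with $\kappa$ colors, then $e(\phi)$ is defined on all of $\rho_n^B$.

There are at most $2^\kappa$ such predictors, since $\kappa^{\aleph_0}=\kappa$. Apply \eqref{eq:layer} in $V$ to the truncations of all the functions $e(\phi)$. This gives one assignment $a\in\rho_n^{D_n}$ such that $a_j\neq e(\phi)(a_B)$ for all of them. Since $a\in M$, we have $a\in e(\kappa^{D_n})$. Then
$$ \mathcal{U}_n=\{E\subseteq\kappa^{D_n}:a\in e(E)\} $$
is a $\kappa$-complete ultrafilter that satisfies \eqref{eq:ultra}.

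\emph{Step 3: Products of the ultrafilters.} Write an assignment on $J$ as $x=(x^0,x^1,\ldots)$ with $x^n\in\kappa^{D_n}$. Let $Q_n$ be the quantifier ``for $\mathcal{U}_n$-almost all $x^n$.'' These quantifiers commute with negation.

Let $\phi$ be a predictor for $(B,j)\in\cT$. Suppose $j\in D_i$, and choose $N\geq i$ with $B\subseteq D_0\cup\cdots\cup D_N$. We claim that
\begin{equation}\label{eq:product}
Q_0Q_1\cdots Q_N\ [\phi(x_B)\neq x_j]
\end{equation}
Fix any $x^0,\ldots,x^{i-1}$. For $y\in\kappa^{B\cap D_i}$, substitute $y$ for the coordinates of $x$ in $B\cap D_i$. At most one color $\xi$ then satisfies
$$ Q_{i+1}\cdots Q_N\ [\phi(x_B)=\xi] $$
Let $\phi^*(y)$ be that color, or $0$ if there is none. Then $\phi^*$ is a predictor for a task of $\cT_i$. By \eqref{eq:ultra}, almost every $x^i$ defeats it. For each such $x^i$ the statement $Q_{i+1}\cdots Q_N[\phi(x_B)=x_j]$ is false, so $Q_{i+1}\cdots Q_N[\phi(x_B)\neq x_j]$ is true. This proves \eqref{eq:product}.

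\emph{Step 4: Choosing the assignment.} Given at most $\lambda$ predictors, write down \eqref{eq:product} for each one. Choose $c^0,c^1,\ldots$ in order, so that each statement remains true when $c^n$ is substituted for $x^n$ and $Q_n$ is removed. At stage $n$ this requires $c^n$ to lie in at most $\lambda$ members of $\mathcal{U}_n$, which is possible by $\kappa$-completeness. Each statement has finitely many quantifiers, so the resulting assignment $c$ defeats every predictor.
\end{proof}

\subsection{Large cardinals are necessary}

\begin{thm}\label{thm:rows}
If $\Fr(\cR,\kappa,\aleph_0)$ holds for some $\kappa$, then every real has a sharp and there is an inner model with a measurable cardinal.
\end{thm}

\begin{proof}
Suppose one of the conclusions fails, and let $\bK$ be as in Lemma \ref{lem:core}. We may assume $\kappa\geq\omega_2$. Fix a regular $\theta>\kappa$. Let $\mathfrak{A}$ be $(H_\theta,\in)$ together with a well ordering, a constant for $\kappa$, and predicates for the structure $\bK_\theta$. Let $\Hull(X)$ be the elementary substructure of $\mathfrak{A}$ that consists of the elements definable from finitely many members of $X$. If $N$ is elementary in $\mathfrak{A}$, then $N\cap\bK$ is elementary in $\bK_\theta$.

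For $c\in\kappa^{\N\times\N}$, let $c^i=(c_{i,m})_{m\in\N}$ be row $i$, regarded as one element of $H_\theta$. Each definable function of $\mathfrak{A}$, applied to finitely many rows and entries, gives a predictor for any entry outside them (values outside $\kappa$ are replaced by $0$). There are countably many such predictors. Hence there is an assignment $c$ with
\begin{equation}\label{eq:rowfree}
c_{i,m}\notin\Hull\big(\{c^l:l>i\}\cup\{c_{i,n}:n<m\}\big)\quad\forall i,m\in\N
\end{equation}

\emph{Step 1: Stabilization.} The countable structures $N_i=\Hull(\{c^l:l\geq i\})$ decrease with $i$. So the order types of $N_i\cap\omega_1$ and $N_i\cap\omega_2$ are eventually constant. Fix $i$ large enough that these order types agree for $i$ and $i+1$, and that Lemma \ref{lem:core}b applies to $N_i\cap\bK$ and $N_{i+1}\cap\bK$. Put $N=N_i$. Let $M_m$ be the hull in \eqref{eq:rowfree}, and put $M=\cup_mM_m$. These are elementary substructures with
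$$ N_{i+1}=M_1\subseteq M_2\subseteq\cdots\subseteq M\subseteq N $$

The sets $M_1\cap\omega_1$ and $N\cap\omega_1$ are ordinals, so they are equal. For each nonzero $\xi\in M_1\cap\omega_2$, the model $M_1$ contains a surjection from $\omega_1$ onto $\xi$, and hence $N\cap\xi\subseteq M_1$. Thus $M_1\cap\omega_2$ is an initial segment of $N\cap\omega_2$. Their order types agree, so
\begin{equation}\label{eq:omega2}
M_1\cap\omega_2=N\cap\omega_2
\end{equation}

\emph{Step 2: A minimal cover of row $i$.} Let $\eta$ be the least ordinal for which some function $u\in M\cap\bK$ with domain $\eta$ has every $c_{i,m}$ in its range. The identity on $\kappa$ shows that such functions exist. Fix such a $u$, and let $b(m)$ be the least $\xi$ with $u(\xi)=c_{i,m}$. Then $\eta\in M$, each $b(m)$ belongs to $M$, and the whole sequence $b$ belongs to $N$.

Choose $m$ with $u\in M_m$. If $\eta\leq\omega_2$, then $b(m)\in M_1$ by \eqref{eq:omega2}. This gives $c_{i,m}=u(b(m))\in M_m$, contrary to \eqref{eq:rowfree}. Therefore $\eta>\omega_2$.

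\emph{Step 3: A small cover of the indices.} Put $\nu=\sup_m(b(m)+1)\leq\eta$. By Lemma \ref{lem:core}a and elementarity, there is a set $d\in N\cap\bK$ with
$$ \{b(m):m\in\N\}\subseteq d\subseteq\nu $$
whose order type $\tau$ is less than $\omega_2$. Let $Y$ be the set of elements definable in $\bK_\theta$ from members of $(M\cap\bK)\cup(N\cap\nu)$. We claim that $d\in Y$.

We have $M_1\cap\bK\subseteq Y\subseteq N\cap\bK$. By the choice of $i$, there is an isomorphism $\pi:N\cap\bK\rightarrow Y$. The sets $N\cap\nu$ and $N\cap\omega_2$ are initial segments of the ordinals of both structures, the latter by \eqref{eq:omega2}. So $\pi$ fixes their members, including $\tau$. Let $h:\tau\rightarrow d$ be the increasing enumeration. Then $\pi(h)$ is a function on $\tau$, and
$$ \pi(h)(\xi)=\pi(h(\xi))=h(\xi)\quad\forall\xi\in N\cap\tau $$
Both $h$ and $\pi(h)$ belong to $N$, so elementarity gives $\pi(h)=h$. Hence $h\in Y$, and $d\in Y$.

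\emph{Step 4: The contradiction.} Write $d=t(p,\xi_1,\ldots,\xi_n)$, where $t$ is a definable function of $\bK_\theta$, $p\in M\cap\bK$, and $\xi_1,\ldots,\xi_n<\nu$. Choose $m$ such that $b(m)$ is at least as large as each $\xi_l$. Put $\zeta=\max\{\omega_2,b(m)\}$, so that $\zeta\in M$ and $\zeta<\eta$.

Let $E$ be the union of those values $t(p,\xi_1',\ldots,\xi_n')$, with all $\xi_l'\leq\zeta$, that are subsets of $\eta$ of order type less than $\omega_2$. This set is definable in $\bK_\theta$ from $p,\zeta,\eta,\omega_2$, so $E\in M\cap\bK$. It contains $d$, and in $\bK$ its cardinality is at most that of $\zeta$. By elementarity, $M\cap\bK$ contains a surjection $w:\zeta\rightarrow E$. Then $u\circ w\in M\cap\bK$ has domain $\zeta<\eta$ and has every $c_{i,m}$ in its range. This contradicts the choice of $\eta$.
\end{proof}

\subsection{A hat problem}

Suppose countably many agents wear colored hats. Each sees a fixed set of other agents, and all simultaneously make one guess at their own color. The agents \emph{win} for a color set if some strategy yields at least one correct guess for every coloring. Let (H) be the following statement:
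\begin{quote}
For every countable visibility relation, the agents win for all nonempty color sets if and only if there is an infinite sequence of agents each of whom sees all the later ones.
\end{quote}

\begin{cor}\label{cor:hats}
If there is a proper class of strong cardinals, then (H) holds. If (H) holds, then every real has a sharp and there is an inner model with a measurable cardinal.
\end{cor}

\begin{proof}
For the first claim, apply Theorem \ref{thm:free} to the tasks $(B_j,j)$, where $B_j$ is the set of agents seen by $j$.

For the second, let $\mathcal{A}$ be the set of triples $(B,j,n)$ with $(B,j)$ a task of $\cR$ and $n\in\N$. Let agent $(B,j,n)$ see agent $(B',j',n')$ when $j'\in B$. Since $\cR$ has no infinite ladder, (H) gives a nonempty color set $G$ for which these agents do not win. Fix $g_0\in G$.

Take countably many predictors for $\cR$ with colors in $G^{\mathcal{A}}$. After adding more if necessary, index them as $(\phi_a)_{a\in\mathcal{A}}$, where $\phi_{(B,j,n)}$ is a predictor for $(B,j)$. Given a hat coloring $g\in G^{\mathcal{A}}$, let $c_j\in G^{\mathcal{A}}$ agree with $g$ on the agents whose middle entry is $j$, and equal $g_0$ elsewhere. Agent $a=(B,j,n)$ can compute $c_B$ and guess $\phi_a(c_B)(a)$. For some $g$ all these guesses are wrong, so $\phi_a(c_B)(a)\neq g(a)=c_j(a)$. The corresponding $c$ defeats every predictor, and Theorem \ref{thm:rows} applies.
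\end{proof}

\section{Stochastic control}\label{section:control}

\subsection{Noetherian patterns}

The next proposition turns free assignments into Borel policies. The idea is to evaluate an arbitrary policy at random reals. Each decision is then a Borel function of countably many of the random reals. A free assignment chooses the sources so that no decision depends on a source outside its view.

\begin{prop}\label{prop:transfer}
Let $V[r]$ be obtained by adding $\kappa$ random reals, where $\kappa$ is uncountable. Let $\cJ\in V[r]$ be a pattern on $J\subseteq\N$. Suppose there is a countable index set $I_0\in V$ such that, for every countably infinite $I\supseteq I_0$ in $V$, the model $V[r_I]$ contains $\cJ$ and satisfies $\Fr(\cJ,\kappa,\aleph_0)$. Then $\cJ$ is strongly adequate in $V[r]$.
\end{prop}

\begin{proof}
By Lemma \ref{lem:standard}, consider a standard system in $V[r]$ that has a sure policy, with $K\subseteq\N$. The family $(J_k)_{k\in K}$ and the graph of $C$ are coded by one real. By Lemma \ref{lem:random}b, this real lies in a model $V[r_I]$ with $I\supseteq I_0$. By Lemma \ref{lem:random}d, we can take $V[r_I]$ as the new ground model and index the remaining random reals by $J\times\kappa$. By Lemma \ref{lem:random}a, there is a name $\dot f$ that is forced to be a sure policy.

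Work in the new ground model. For each $k\in K$ and $a\in\kappa^{J_k}$, Lemma \ref{lem:random}b gives a countably infinite set $I_{k,a}\subseteq J\times\kappa$ and a Borel function $u_{k,a}$ for which the equation
\begin{equation}\label{eq:name}
\dot f_k\big((r_{(j,a_j)})_{j\in J_k}\big)=u_{k,a}(r_{I_{k,a}})
\end{equation}
is forced. Enumerate each $I_{k,a}$, and let $\phi_{k,n}(a)$ be the second coordinate of its $n$th element. Use $\phi_{k,n}$ as a predictor for every task $(J_k,j)$ with $j\notin J_k$. These are countably many predictors, so some $c\in\kappa^J$ defeats them all. Writing $I_k=I_{k,c_{J_k}}$, we obtain
\begin{equation}\label{eq:avoid}
(j,c_j)\notin I_k\quad\forall k\in K,\ j\notin J_k
\end{equation}

Define $s_j=r_{(j,c_j)}$ and $z=r_{I'}$, where
$$ I'=(\cup_{k\in K}I_k)\setminus\{(j,c_j):j\in J\} $$
By \eqref{eq:avoid}, each coordinate of $r_{I_k}$ is a coordinate of $s_{J_k}$ or of $z$. Thus, for $a=c_{J_k}$, the right-hand side of \eqref{eq:name} has the form $g_k(s_{J_k},z)$ for a Borel function $g_k$ of the ground model. Since $\dot f$ is forced to be sure, it is forced that
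\begin{equation}\label{eq:forced}
(g_k(s_{J_k},z))_{k\in K}\in C(s)
\end{equation}
The coordinates of $s$ and $z$ are countably many distinct random reals. By Lemma \ref{lem:random}c, the Borel set of pairs $(s,z)$ satisfying \eqref{eq:forced} has product measure one. By Fubini's theorem, some fixed $z$ satisfies \eqref{eq:forced} for almost all $s$. The functions $g_k(\cdot,z)$ form a feasible Borel policy. It remains feasible in $V[r]$, because measures of Borel sets are unchanged.
\end{proof}

\begin{proof} (Part (d) of Theorem \ref{thm:main})
Adding countably many random reals preserves the strong cardinals, so Theorem \ref{thm:free}b holds in that extension. The patterns on subsets of $\N$ form a set, and $\Fr$ is monotone in the number of colors. It is therefore forced that one cardinal $\rho$ satisfies $\Fr(\cJ,\rho,\aleph_0)$ for all Noetherian patterns $\cJ$ of that extension. By the countable chain condition, some uncountable cardinal $\kappa_0$ of $V$ is forced to have this property.

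Now add $\kappa\geq\kappa_0$ random reals, and let $\cJ$ be Noetherian in $V[r]$. The set $J$ and an enumeration of $\cJ$ lie in some $V[r_{I_0}]$ with $I_0$ countable. The pattern is Noetherian in every $V[r_I]$ with $I\supseteq I_0$, since a descending chain there would also belong to $V[r]$. Proposition \ref{prop:transfer} applies.
\end{proof}

Weaker hypotheses suffice for two classes of patterns. Call a pattern an \emph{$N$-controller pattern} if it is the union of $N$ families, each well ordered by inclusion. Each family lists the successive views of one controller with perfect recall.

\begin{cor}\label{cor:small}
a) If $\kappa$ is the $\omega$-Erd\H{o}s cardinal, then after adding $\kappa$ random reals, every pattern with finite views is strongly adequate.

b) Fix $N\in\N$. If CH holds, then after adding $\aleph_N$ random reals, $\mathfrak{c}=\aleph_N$ and every $N$-controller pattern is strongly adequate.
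\end{cor}

\begin{proof}
Both hypotheses pass to the models $V[r_I]$. For large enough $I$, such a model contains an enumeration of the pattern and, in (b), its division into $N$ families. So by Proposition \ref{prop:transfer} it suffices to derive $\Fr$ from each hypothesis.

For (a), assume $J\subseteq\N$. Countably many predictors form a structure on $\kappa$ with operations of finitely many arguments. Take indiscernibles $\alpha_1<\alpha_2<\cdots$ and put $c_j=\alpha_{2j}$. If $j\notin B$ and $\phi(c_B)=\alpha_{2j}$, then indiscernibility also gives $\phi(c_B)=\alpha_{2j+1}$, which is impossible.

For (b), we adapt the order dimension bounds of \cite{gw}\cite{aviles}. CH gives $\aleph_n^{\aleph_0}=\aleph_n$ for $n\in\N$, which also gives the stated value of $\mathfrak{c}$. List family $i$ increasingly as $(B^i_\xi)_{\xi<\gamma_i}$. Let $t_i(j)$ be the least $\xi$ with $j\in B^i_\xi$, or $\gamma_i$ if there is none. Use colors in $\omega_1\times\cdots\times\omega_N$, and assignments of the form
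$$ c_j=\big(b_1(t_1(j)),\ldots,b_N(t_N(j))\big),\qquad b_i:\gamma_i+1\rightarrow\omega_i $$
Choose $b_N,\ldots,b_1$ in that order, each by transfinite recursion. When choosing $b_i(\eta)$, consider the given predictors for tasks $(B^i_\xi,j)$ with $t_i(j)=\eta$. Here $\xi<\eta$, so their inputs depend only on values already chosen and on $b_1,\ldots,b_{i-1}$. They therefore have at most $\aleph_{i-1}$ possible outputs in total. Choose $b_i(\eta)$ different from the $i$th coordinate of every such output. The resulting $c$ defeats all the predictors.
\end{proof}

\subsection{Well ordered patterns}

This subsection proves Theorem \ref{thm:main}a in ZFC. Add $J$ as a last view if necessary, and list the views increasingly as $(B_\xi)_{\xi<\gamma}$, where $\gamma$ is a countable ordinal. Merge the decisions that share a view. Merge the sources in $B_\xi\setminus\cup_{\eta<\xi}B_\eta$ into one source, which may be trivial. By Lemma \ref{lem:standard}, we can then assume that the system is standard, that $J=K=\gamma$, and that decision $\xi$ sees $(s_\eta)_{\eta\leq\xi}$.

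For an arbitrary function $w:\D\rightarrow[0,\infty]$, let $\int^*w\,d\mu$ be the minimum integral of a Borel majorant of $w$. This outer integral is countably subadditive and commutes with increasing limits of sequences.

A \emph{history} of length $\xi\leq\gamma$ is an element of $\D^\xi$. Write $h|\eta$ for its initial segment of length $\eta$, and $(h,y)$ for its extension by $y\in\D$. A \emph{supermartingale} is a function $m$ from histories to $[0,\infty]$, not necessarily measurable, such that
\begin{align}
\int^*m(h,y)\,d\mu(y)&\leq m(h)&&\mbox{if $h$ has length less than $\gamma$}\label{eq:succ}\\
m(h)&\leq\liminf_{\xi\uparrow\beta}m(h|\xi)&&\mbox{if $h$ has limit length $\beta>0$}\label{eq:limit}
\end{align}
Nonnegative constants are supermartingales, and so are positive multiples and countable sums of supermartingales. For any $E\subseteq\D^\gamma$, define
$$ \capa(E)=\inf\{m(\emptyset):\mbox{$m$ is a supermartingale with $m\geq1$ on $E$}\} $$

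\begin{lem}\label{lem:cap}
We have $\capa(\D^\gamma)=1$. If $E_1\subseteq E_2\subseteq\cdots$, then $\capa(\cup_nE_n)=\sup_n\capa(E_n)$.
\end{lem}

\begin{proof}
Clearly $\capa\leq1$. Suppose $m(\emptyset)<1$. Whenever $m(h)$ is finite and $h$ has length less than $\gamma$, \eqref{eq:succ} gives a $y$ with $m(h,y)\leq m(h)$. Using this at successors and \eqref{eq:limit} at limits, we build $s\in\D^\gamma$ with $m(s)\leq m(\emptyset)<1$. This proves the first claim.

For the second, let $m_n(h)$ be the infimum of $m(h)$ over supermartingales with $m\geq1$ on $E_n$. The functions $m_n$ increase with $n$, are at most $1$, and satisfy \eqref{eq:succ}. Hence $m_\infty=\sup_nm_n$ satisfies \eqref{eq:succ} and equals $1$ on $\cup_nE_n$. If $m_\infty$ violates \eqref{eq:limit} at a history $h$ of length $\beta$, then there are $n\in\N$ and rationals $0<p<q$ such that
\begin{equation}\label{eq:bad}
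m_n(h)>q,\qquad m_n(h|\xi)<p\ \mbox{ for cofinally many $\xi<\beta$}
\end{equation}

Fix $(n,p,q)$ and $\delta>0$. We construct a supermartingale $w$ with $w(\emptyset)=\delta$ such that, whenever \eqref{eq:bad} holds, $w(h|\xi)\geq1$ for all large $\xi<\beta$. For each history $h'$ with $m_n(h')<p$, fix a supermartingale $m^{h'}$ that is at least $1$ on $E_n$ and has $m^{h'}(h')=p$. Choose $\ell\in\N$ with $\delta(q/p)^\ell\geq1$.

Along any path, hold $w$ constant until the first history $h'$ with $m_n(h')<p$. This starts a round. During the round, set $w=w(h')m^{h'}/p$. End the round at the first history where $m^{h'}>q$, and there use the smaller value $w=w(h')q/p$. Repeat this procedure, and keep $w$ constant after $\ell$ rounds. Each path has only finitely many switches, so $w$ satisfies \eqref{eq:succ} and \eqref{eq:limit}.

Suppose \eqref{eq:bad} holds. A round that starts at a proper initial segment $h'$ of $h$ ends before $\beta$, because
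$$ q<m_n(h)\leq m^{h'}(h)\leq\liminf_{\xi\uparrow\beta}m^{h'}(h|\xi) $$
By \eqref{eq:bad}, each of the $\ell$ rounds in turn starts before $\beta$. So all of them are completed before $\beta$, as required.

Let $w^*$ be the sum of these supermartingales over all $(n,p,q)$, with initial values that sum to a given $\epsilon>0$. The function $\min\{1,m_\infty+w^*\}$ satisfies \eqref{eq:succ}. It satisfies \eqref{eq:limit} wherever $m_\infty$ does, and at all other limit histories the right-hand side of \eqref{eq:limit} is $1$. It is thus a supermartingale, and $\capa(\cup_nE_n)\leq\sup_n\capa(E_n)+\epsilon$. The reverse inequality without $\epsilon$ is immediate.
\end{proof}

\begin{proof} (Part (a) of Theorem \ref{thm:main})
Let $f$ be a sure policy and fix $\epsilon>0$. A \emph{play} of length $\xi$ is an element of $(\D\times\D)^\xi$, listing a source value and a decision at each stage. Let $\hat f(h)$ be the play that $f$ produces along the history $h$. Let $W$ be the Borel set of plays of length $\gamma$ that satisfy the constraint. Then $\hat f^{-1}(W)=\D^\gamma$.

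\emph{Step 1: A compact target.} Write $W=\pi(\N^{\N})$ with $\pi$ continuous. By Lemma \ref{lem:cap}, we can choose integers $b_1,b_2,\ldots$ in turn so that the sets
$$ W_n=\pi(\{u:u_i\leq b_i\ \forall i\leq n\}) $$
satisfy $\capa(\hat f^{-1}(W_n))>1-\epsilon$. The set $F=\pi(\{u:u_i\leq b_i\ \forall i\in\N\})$ is a compact subset of $W$.

Every open set $O\supseteq F$ contains some $W_n$. Otherwise, choose for each $n$ a point $u^{(n)}$ that obeys the first $n$ bounds and has $\pi(u^{(n)})\notin O$. A subsequence converges to a point that obeys all the bounds and whose image is outside $O$, which is impossible. Hence
\begin{equation}\label{eq:open}
\capa(\hat f^{-1}(O))>1-\epsilon\quad\mbox{for all open $O\supseteq F$}
\end{equation}

\emph{Step 2: Value functions.} Choose decreasing clopen sets $O_n$ with intersection $F$. Each $O_n$ depends on finitely many stages. Backward induction over those stages defines functions $v_n$ on plays, continuous on the plays of each length, such that $v_n=1_{O_n}$ at length $\gamma$ and
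\begin{equation}\label{eq:bellman}
v_n(z)=\int\max_{x\in\D}v_n(z,y,x)\,d\mu(y)
\end{equation}
at all smaller lengths. Here $(z,y,x)$ extends $z$ by source value $y$ and decision $x$. If $z$ has limit length $\beta$, then $v_n(z|\xi)=v_n(z)$ for all large $\xi<\beta$. Thus $v_n\circ\hat f$ is a supermartingale, and \eqref{eq:open} gives $v_n(\emptyset)>1-\epsilon$.

The functions $v_n$ decrease to a function $v$ that is upper semicontinuous at each length. It has $v(\emptyset)\geq1-\epsilon$ and equals $1_F$ at length $\gamma$. Maxima over a compact set commute with decreasing limits of continuous functions, so $v$ also satisfies \eqref{eq:bellman}. At a limit length $\beta$, the inequalities $v\leq v_n$ give
\begin{equation}\label{eq:usc}
v(z)\geq\limsup_{\xi\uparrow\beta}v(z|\xi)
\end{equation}

\emph{Step 3: A Borel policy.} After the play $z$ and the new source value $y$, choose the lexicographically least maximizer $x$ of $v(z,y,\cdot)$. This choice is Borel in $(z,y)$. Indeed, its bits are found by comparing maxima of $v$ over cylinders of $\D$, and these maxima are upper semicontinuous. Since $\gamma$ is countable, recursion defines a Borel policy.

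Let $Z$ be its random play. Then $\E[v(Z|\xi)]\geq v(\emptyset)$ for all $\xi\leq\gamma$, by induction. At successors, use \eqref{eq:bellman} for $v$ and independence of the sources. At limits, use \eqref{eq:usc} and the reverse Fatou inequality along a cofinal sequence. Taking $\xi=\gamma$ gives $P[Z\in W]\geq P[Z\in F]\geq1-\epsilon$.
\end{proof}

\subsection{Opportunistic scheduling}

For an arbitrary function of $S$ with values in $[0,1]$, define the \emph{inner expectation} $\E_*$ as the largest expectation of a Borel minorant. Next, let $R_t(s,x)\in\mathbb{R}^m$ be Borel functions that give the transmission rates on slots $t\in\N$. Say that a policy $f$ \emph{achieves} $y\in\mathbb{R}^m$ if, outside a null set, it satisfies \eqref{eq:constraint} and
\begin{equation}\label{eq:rate}
\liminf_{T\rightarrow\infty}\frac{1}{T}\sum_{t=1}^TR_t(S,f(S))\geq y
\end{equation}
in every component.

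\begin{cor}\label{cor:capacity}
a) If the pattern is adequate, then every Borel reward $w(s,x)\in[0,1]$ satisfies
$$ \sup_{\mbox{\scriptsize all policies }f}\E_*[w(S,f(S))]=\sup_{\mbox{\scriptsize Borel policies }g}\E[w(S,g(S))] $$

b) If the pattern is strongly adequate, then every rate vector achieved by some policy is achieved by a Borel policy.
\end{cor}

\begin{proof}
For (a), fix $f$ and a Borel function $\varphi$ with $0\leq\varphi(s)\leq w(s,f(s))$ that attains the inner expectation. The policy $f$ is sure for the Borel constraint $w(s,x)\geq\varphi(s)$. A Borel policy that meets this constraint with probability at least $1-\epsilon$ earns at least $\E[\varphi(S)]-\epsilon$. The reverse inequality is immediate. For (b), add the Borel condition \eqref{eq:rate} to the constraint.
\end{proof}

In the model of Theorem \ref{thm:main}d, both conclusions hold for every Noetherian pattern.

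\section{Counter-examples}\label{section:counter}

\subsection{From predictors to scheduling systems}

\begin{prop}\label{prop:gap}
If $\Fr(\cJ,\mathfrak{c},\aleph_0)$ fails, then $\cJ$ has a total gap. Moreover, there is a system with pattern $\cJ$, finite decision sets, and Borel rewards $R_t\in\{0,1\}$, in which one policy surely has time average reward $1$, while every Borel policy almost surely has time average reward $0$.
\end{prop}

\begin{proof}
Use $\D$ as the color set. There are predictors $\phi_n$ for tasks $(B_n,j_n)$, $n\in\N$, such that no $s\in\D^J$ defeats them all. Give every source the distribution $\mu$. On slot $t$, for each $n\leq t$, make one decision $x_{n,t}\in\{0,1\}^t$ with view $B_n$. Give each remaining view a decision with a single option. Let $R_t=1$ if, for some $n\leq t$, the string $x_{n,t}$ equals the first $t$ bits of $s_{j_n}$. Otherwise let $R_t=0$.

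The policy that announces the first $t$ bits of $\phi_n(s_{B_n})$ has $R_t=1$ for all large $t$, for every $s$. Under a Borel policy, decision $(n,t)$ is independent of $S_{j_n}$ because $j_n\notin B_n$. So $P[R_t=1]\leq t2^{-t}$, and the Borel--Cantelli lemma gives $R_t=0$ for all large $t$ almost surely. The constraint that $R_t=1$ for all large $t$ therefore gives a total gap.
\end{proof}

By Fubini's theorem, common randomness that is independent of the sources does not help the Borel policies in this example.

\subsection{Consequences}

\begin{proof} (Parts (b) and (c) of Theorem \ref{thm:main})
A pattern that is not Noetherian has an infinite ladder. So (b) follows from Theorem \ref{thm:free}a and Proposition \ref{prop:gap}.

For (c), a linearly ordered pattern that is not well ordered is not Noetherian. It remains to consider a pattern with views $B,B'$ and indices $j\in B\setminus B'$ and $j'\in B'\setminus B$. Under CH the color set can be $\omega_1$. Let countably many predictors for $(B,j')$ enumerate the ordinals that are at most $c_j$. Let countably many predictors for $(B',j)$ enumerate those that are at most $c_{j'}$. One of these predictors is always correct, so Proposition \ref{prop:gap} applies.
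\end{proof}

\begin{proof} (Theorem \ref{thm:lower})
If $\cR$ has no total gap, then $\Fr(\cR,\mathfrak{c},\aleph_0)$ holds by Proposition \ref{prop:gap}. Apply Theorem \ref{thm:rows}.
\end{proof}

The last corollary complements Corollary \ref{cor:small}.

\begin{cor}\label{cor:converse}
a) The statement that all patterns with finite views are adequate is equiconsistent, over ZFC, with the existence of the $\omega$-Erd\H{o}s cardinal.

b) If all $N$-controller patterns are adequate, then $\mathfrak{c}\geq\aleph_N$.
\end{cor}

\begin{proof}
For (a), suppose the pattern of all finite subsets of $\N$ is adequate, and put $\kappa=\mathfrak{c}$. By Proposition \ref{prop:gap}, every algebra on $\kappa$ with countably many operations has an infinite subset in which no element is generated by the others. By the theorem of Devlin and Paris \cite{devlin}, this implies that $\kappa\rightarrow(\omega)^{<\omega}$ holds in $L$. The other direction is Corollary \ref{cor:small}a.

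For (b), let $J=\{1,\ldots,N\}$ and give controller $k$ the view $J\setminus\{k\}$. Suppose $\mathfrak{c}<\aleph_N$. Kuratowski's theorem \cite{kuratowski} writes $\D^N=E_1\cup\cdots\cup E_N$, where $E_k$ meets each line parallel to axis $k$ in a countable set. Enumerating these countable sets gives countably many predictors, one of which is always correct. Proposition \ref{prop:gap} gives a total gap.
\end{proof}

\section{Conclusion}

For countably many decisions with fixed views of independent Borel sources, adequacy of measurable policies lies between two conditions on the views. Being well ordered is sufficient, and under CH it is necessary. Being Noetherian is necessary, and it is consistently sufficient relative to a proper class of strong cardinals. Sufficiency of the Noetherian condition implies an inner model with a measurable cardinal, already through the single pattern $\cR$. Closing the gap between these two large cardinal bounds remains open.

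\end{document}
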